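# A Short Consistency Proof for Rank-SVM Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Qian, Root, Saligrama and Chen: a rank-SVM trained on nearest neighbor preferences recovers the minimum volume sets of an unknown density. The detector only ever compares a test point with a training point. Conditioning on that training point turns the number of ranking errors into a binomial variable, which lets us bound the error of the estimated $p$-value directly by the training loss. The proof needs no population risk minimizer, no calibration theorem and no concentration inequality for pairwise sums. The convergence is almost sure and uniform in the false alarm level, and it holds under a weaker condition on the regularization parameter.

## I. Introduction

An anomaly detector learns from nominal data which future observations to reject. At false alarm level $\alpha$, the natural acceptance region is the smallest set of nominal probability $1-\alpha$. Nearest neighbor scores estimate these sets at all levels at once [4], [5], but they are expensive to evaluate. The rankAD algorithm of Qian et al. [1] therefore trains a rank-SVM to imitate their ordering. The main result of that paper [1, Cor. 6] is that the resulting decision regions converge to the minimum volume sets.

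Earlier analyses fall into two groups. The first consists of [1] and its sequels [2], [3]. They argue that the pairwise hinge risk converges to its infimum, and then that a minimizer of this risk orders points by density. The second treats supervised ranking, using $U$-processes [6], [8] or algorithmic stability [7]. Its results assume independent labeled examples, whereas a nearest neighbor label depends on the whole sample.

In this paper we bypass the population risk and go straight from the training loss to the $p$-value. This has three advantages.

- **Simplicity:** The rank-SVM is handled by one comparison with a fixed function and one binomial estimate.
- **Completeness:** Errors in the nearest neighbor preferences are accounted for, and no result of [1]–[5] is used.
- **Strength:** The density need not be continuous, and the regularization parameter may decay like any power of $n$.

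The tools are classical. Rounding to a net at the scale of the margin is the method of Bartlett [9], and it is also used in [10] and [1, Thm. 7]. Approximation with a universal kernel is due to Steinwart [11]. Our nearest neighbor step adapts the usual consistency argument for nearest neighbor density estimates [12], [13]. Averages over one training point and one fresh point occur in the Hoeffding decompositions of [6], [8]. Our contribution is the observation that these are the only averages the detector needs.

Section II fixes the setting. Section III recalls the algorithm and compares the two proofs. Section IV states the results, Section V gives an example delimiting them, and Section VI concludes. The remaining proofs are in the appendix.

## II. Problem Setting and Motivation

Let $x_1,x_2,\dots$ be i.i.d. with law $P$, density $f$ and compact support $S\subset\mathbb R^d$. Write $\mu$ for Lebesgue measure and $\|\cdot\|_1$ for the norm of $L^1(P)$. As in [1], we assume throughout that $f$ has no flat region:
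$$\mu\{f=\gamma\}=0\quad\text{for all }\gamma>0 .$$
The distribution function $F$ of $f(x_1)$ is then continuous, with $F(0)=0$. The *$p$-value function* is $p=F\circ f$. The values $p_i=p(x_i)$ are uniform on $[0,1]$. Almost surely they are distinct and ordered in the same way as the $f(x_i)$.

The first lemma is standard (see, e.g., [14]).

**Lemma 1.** *For $0<\alpha<1$, the set $U_{1-\alpha}=\{p>\alpha\}$ has minimum volume among sets of probability at least $1-\alpha$. It is the only such set up to $\mu$-null sets.*

*Proof.* The set $U=U_{1-\alpha}$ has probability $1-\alpha$ and equals $\{f>\gamma\}$, where $\gamma=\max F^{-1}(\{\alpha\})>0$. If $P(V)\ge P(U)$, then
$$\gamma\big(\mu(V)-\mu(U)\big)\ge\int_V(\gamma-f)\,d\mu-\int_U(\gamma-f)\,d\mu=\int_{V\triangle U}|f-\gamma|\,d\mu .$$
The last integral is positive unless $\mu(V\triangle U)=0$. ∎

To recover all these sets it is enough to estimate $p$ in $L^1(P)$.

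**Lemma 2.** *For every measurable $r$ and every $\alpha$,*
$$P\big(\{r>\alpha\}\triangle U_{1-\alpha}\big)\le3\,\|r-p\|_1^{1/2}.$$

*Proof.* On the symmetric difference, $|p-\alpha|\le|r-p|$. For any $t>0$ its probability is therefore at most
$$P\{|p-\alpha|\le t\}+P\{|r-p|>t\}\le 2t+\|r-p\|_1/t .$$
Take the infimum over $t$. ∎

## III. Rank-Based Anomaly Detection Algorithm

### A. Anomaly Detection Algorithm

Fix $\sigma>0$. Let $H$ be the reproducing kernel Hilbert space of $k(x,y)=e^{-|x-y|^2/\sigma^2}$, and let $L(t)=(1-t)_+$ be the hinge loss. The algorithm has parameters $K=K_n$ and $\lambda_n>0$.

*1) Rank computation.* Let $-G(x_i)$ be the average distance from $x_i$ to its $K$ nearest neighbors among the other $n-1$ points. The preference set $\mathcal P$ lists each of the $\binom n2$ pairs once, as $(i,j)$ with $G(x_i)\ge G(x_j)$. Ties may be broken by any measurable rule.

*2) Learning to rank.* Compute
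$$g_n=\arg\min_{g\in H}\ \lambda_n\|g\|_H^2+\ell_n(g),\qquad \ell_n(g)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}L\big(g(x_i)-g(x_j)\big).\tag{1}$$

*3) Prediction.* For a function $g$, put
$$r_g(x)=\frac1n\sum_{j=1}^n\mathbf 1\{g(x_j)\le g(x)\}.\tag{2}$$
A test point is accepted if it lies in $\widehat U_{1-\alpha}=\{r_{g_n}>\alpha\}$, and is declared anomalous otherwise.

*Remark 1.* The implementation in [1] coarsens the ranks to three levels. The analysis in [1, Sec. IV-A] sets this aside and uses all pairs, and so do we.

### B. Comparison With the Existing Proof

After quoting nearest neighbor consistency from [5], the proof in [1] has four steps.

1. It introduces minimizers of the regularized population risk.
2. It proves a uniform two-sided deviation bound for the pairwise hinge loss, using McDiarmid's inequality.
3. It deduces that the risk converges to its infimum.
4. It shows, by an exchange argument and a derivative computation, that an exact risk minimizer in $H$ ranks correctly.

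We use none of these steps. This also avoids two difficulties left open on that route. The preferences are treated there as deterministic, and the minimizer in step 4 does not exist (Appendix D).

## IV. Analysis

Comparison with $g=0$ in (1) shows that $g_n$ lies in the ball
$$\mathcal H_n=\{g\in H:\ \|g\|_H\le\lambda_n^{-1/2}\}.$$
Let $N(\mathcal H_n,\gamma)$ be its covering number at radius $\gamma$ in the supremum norm of $C(S)$. This is finite by the Arzelà–Ascoli theorem. We need only one radius, and we write $N_n=N(\mathcal H_n,1/8)$.

Call a pair $(i,j)\in\mathcal P$ *correct* if $p_i>p_j$ and *wrong* otherwise. Let $\varepsilon_n$ be the fraction of wrong pairs.

### A. Asymptotic Consistency

*(1) Consistency of rank computation*

**Theorem 3.** *If $K/\log n\to\infty$ and $K/n\to0$, then $\varepsilon_n\to0$ almost surely.*

*(2) Consistency of the rank-SVM*

**Theorem 4.** *If $\lambda_n\to0$ and $\varepsilon_n\to0$ almost surely, then $\ell_n(g_n)\to0$ almost surely.*

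*(3) Consistency of test stage prediction*

**Theorem 5 (main theorem).** *Suppose that*
$$K/\log n\to\infty,\qquad K/n\to0,\qquad\lambda_n\to0,\qquad(\log N_n)/n\to0 .$$
*Then, almost surely, $\|r_{g_n}-p\|_1\to0$ and*
$$\sup_{0<\alpha<1}P\big(\widehat U_{1-\alpha}\triangle U_{1-\alpha}\big)\to0 .$$
*The last limit also holds with $P$ replaced by Lebesgue measure on $\{f>0\}$.*

*Proof.* Apply Theorem 6 below with $\delta=n^{-2}$. By the Borel–Cantelli lemma, almost surely (4) holds for $g=g_n$ and all large $n$. Its four terms tend to zero by the Glivenko–Cantelli theorem, Theorem 3, Theorem 4 and the hypothesis on $N_n$, respectively. Lemma 2 then gives the convergence of the regions.

For the last claim, note that $\mu(E\cap\{f>0\})\le P(E)/\tau+\mu\{0<f\le\tau\}$ for every measurable $E$ and $\tau>0$. The second term tends to zero with $\tau$, because $\mu(S)<\infty$. ∎

*Remark 2 (hypotheses).* The choice of $K$ is left open in [1]. Our range includes the orders $n^{1/2}$ and $n^{2/5}$ used in [2], [3].

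For $\lambda_n$, the assumption in [1] is that $\lambda_n\to0$ and $\log N(\mathcal H_n,\gamma)/(n\lambda_n)\to0$. At $\gamma=1/8$ this implies ours at once. Any other radius also suffices, because the assumption forces $n\lambda_n\to\infty$, and Zhou [15] proved that the ball $B_R$ of radius $R$ in $H$ satisfies
$$\log N(B_R,\gamma)\le C(S,\sigma)\,\big(\log (R/\gamma)\big)^{d+1}\qquad(R\ge2\gamma).\tag{3}$$
By (3), Theorem 5 in fact allows every $\lambda_n\to0$ with $\log(1/\lambda_n)=o(n^{1/(d+1)})$.

*Remark 3 (sense of convergence).* No metric on regions is specified in [1]. We use the customary one, the measure of the symmetric difference. Convergence at every single point is impossible under these hypotheses, since changing $f$ at one point changes $p$ there without affecting the data. Section V shows that the restriction to $\{f>0\}$ is necessary too.

### B. Finite-Sample Generalization Result

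Let
$$\omega_n=\sup_{0\le t\le1}\Big|\frac1n\#\{i\le n:p_i\le t\}-t\Big|$$
be the Kolmogorov statistic of the uniform sample $p_1,\dots,p_n$.

**Theorem 6.** *Let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, every $g\in\mathcal H_n$ satisfies*
$$\|r_g-p\|_1\le\omega_n+2\varepsilon_n+4\ell_n(g)+\frac{2\log(nN_n/\delta)}{n-1}.\tag{4}$$

Since the training loss tends to zero, the constant in front of it is harmless. This is why a crude one-sided estimate can replace uniform convergence of the risk. Moreover, $\varepsilon_n$ is not multiplied by $\|g\|_H$, so no relation between $K$ and $\lambda_n$ is needed.

## V. An Example

The detector can fail outside the support, even under the hypotheses of [1]. Take $d=1$, $f(x)=2x$ on $[0,1]$, $\sigma=3$, and $K$ as in Theorem 3. Put $\lambda_n=\max\{(\mathbb E\varepsilon_n)^{1/2},n^{-1/2}\}$. This sequence satisfies the assumption of [1], by Theorem 3 and (3). Also $\varepsilon_n/\lambda_n\to0$ in probability.

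The optimality condition for (1) gives
$$g_n=\frac1{2\lambda_n|\mathcal P|}\sum_{(i,j)\in\mathcal P}a_{ij}\big(k(x_i,\cdot)-k(x_j,\cdot)\big),\qquad 0\le a_{ij}\le1 .$$
On $[0,2]^2$ the derivative $\partial_x\partial_yk=\frac29\big(1-\frac29(x-y)^2\big)k$ lies in $[c,1]$ for some $c>0$. Let $W\ge0$ be the sum of $a_{ij}(x_i-x_j)/(2\lambda_n|\mathcal P|)$ over the correct pairs. Then
$$cW-\varepsilon_n/\lambda_n\le g_n'\le W+\varepsilon_n/\lambda_n\quad\text{on }[0,2].$$

By Theorem 4, eventually some pair has $g_n(x_i)-g_n(x_j)\ge\frac12$. The mean value theorem then gives $W\ge\frac12-\varepsilon_n/\lambda_n$. So, with probability tending to one, $g_n$ increases on $[0,2]$. In that case all of $(1,2]$ is accepted at every level $\alpha<1$, although $p=0$ there.

## VI. Conclusions

The consistency of rankAD rests on three facts. Most nearest neighbor preferences are correct. An approximation to a large multiple of $p$ fits them, so the training loss vanishes. Finally, a small training loss forces accurate ranks, because comparisons with a fixed training point are conditionally independent trials.

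## Appendix: Proofs of Theorems

We use one consequence of the Glivenko–Cantelli theorem twice. Let $y_1,y_2,\dots$ be i.i.d. with a continuous distribution function $\Psi$, and let $b>0$. Counting the sample points in each interval $[y_i-b,y_i+b]$ gives, almost surely,
$$\limsup_n\frac{\#\{i<j\le n:\ |y_i-y_j|\le b\}}{\binom n2}\le\sup_y\big[\Psi(y+b)-\Psi(y-b)\big].\tag{5}$$
The right side tends to zero with $b$.

### A. Proof of Theorem 3

Let $v$ be the volume of the unit ball and $\rho=(K/n)^{1/d}$. Let $Y_i(t)$ be the number of $j\le n$, $j\ne i$, with $|x_j-x_i|\le\rho t$. Exactly $(K-Y_i(t))_+$ of the $K$ nearest neighbors of $x_i$ are farther away than $\rho t$. Hence
$$-\frac{G(x_i)}{\rho}=\int_0^\infty\Big(1-\frac{Y_i(t)}K\Big)_+dt .$$
We compare this with
$$\psi(x_i)=\int_0^\infty\big(1-vf(x_i)t^d\big)_+dt=\frac d{d+1}\big(vf(x_i)\big)^{-1/d},$$
which is a strictly decreasing function of $f(x_i)$.

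Fix $\tau>0$. By Lebesgue's differentiation theorem and Egorov's theorem, there is a set $A$ with $P(A)>1-\tau$ on which $f$ is bounded away from $0$ and $\infty$, and on which $P\{y:|y-x|\le s\}/(vs^d)\to f(x)$ uniformly as $s\to0$.

Fix $t,\theta>0$. Given $x_i\in A$, the count $Y_i(t)$ is binomial with mean $K(vf(x_i)t^d+o(1))$, uniformly in $x_i$. By Chernoff's bound, it deviates from its mean by more than $\theta K$ with probability at most $2e^{-cK}$, where $c=c(A,t,\theta)>0$. Since $\sum_n ne^{-cK}<\infty$, the Borel–Cantelli lemma gives
$$\max_{i\le n,\ x_i\in A}\big|Y_i(t)/K-vf(x_i)t^d\big|\to0$$
almost surely, simultaneously for all rational $t$. As $Y_i$ is monotone and $f$ is bounded on $A$, the convergence is uniform on every interval $[0,T]$.

Choose $T$ with $vfT^d\ge2$ on $A$. For large $n$ and all $x_i\in A$, both integrands above vanish for $t\ge T$. Therefore
$$b_n:=\max_{i\le n,\ x_i\in A}\big|{-G(x_i)}/\rho-\psi(x_i)\big|\to0\quad\text{almost surely}.$$

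A wrong pair $(i,j)$ has $-G(x_i)\le-G(x_j)$ and $\psi(x_i)>\psi(x_j)$. So either one of its points lies outside $A$, or $|\psi(x_i)-\psi(x_j)|\le2b_n$. Pairs of the first kind form a fraction at most $2\tau+o(1)$, by the law of large numbers. Pairs of the second kind form a fraction $o(1)$, by (5), since $\psi(x_1)$ has a continuous distribution. Let $\tau\to0$ along a sequence. ∎

### B. Proof of Theorem 4

The exponentials $x\mapsto e^{2\langle z,x\rangle/\sigma^2}$, $z\in\mathbb R^d$, span an algebra that contains the constants and separates points. Multiplying them by $e^{-|x|^2/\sigma^2}$ gives multiples of $k(z,\cdot)$. By the Stone–Weierstrass theorem, $H$ is thus dense in $C(S)$, and hence in $L^1(P)$.

Fix an integer $M\ge1$ and choose $h\in H$ with $\|h-Mp\|_1\le1/M$. Put $\beta_i=|h(x_i)-Mp_i|$. Since $L$ is 1-Lipschitz, every $(i,j)\in\mathcal P$ satisfies
$$L\big(h(x_i)-h(x_j)\big)\le\mathbf 1\{|p_i-p_j|\le1/M\}+(1+M)\,\mathbf 1\{(i,j)\text{ wrong}\}+\beta_i+\beta_j.\tag{6}$$
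Average over $\mathcal P$. By (5) and the law of large numbers, almost surely
$$\ell_n(h)\le\frac2M+(1+M)\varepsilon_n+\frac2M+o(1).$$
By (1), $\ell_n(g_n)\le\lambda_n\|h\|_H^2+\ell_n(h)$. Hence $\limsup_n\ell_n(g_n)\le4/M$, and $M$ is arbitrary. ∎

### C. Proof of Theorem 6

Define the margin
$$m_g(x,y)=\operatorname{sgn}\big(p(x)-p(y)\big)\,\big(g(x)-g(y)\big),$$
which is symmetric in $x$ and $y$. If $m_g(x,x_j)>0$, then the $j$th terms of $r_g(x)$ and $r_p(x)$ in (2) agree. Also $|r_p-p|\le\omega_n$ everywhere. Thus
$$\|r_g-p\|_1\le\omega_n+\frac1n\sum_{j=1}^nP\{x:\ m_g(x,x_j)\le0\}.\tag{7}$$

Fix a $\frac18$-net of $\mathcal H_n$ with $N_n$ elements. For $u$ in the net and $j\le n$, put
$$q_{uj}=P\{x:\ m_u(x,x_j)\le\tfrac14\},\qquad Z_{uj}=\#\{i\le n,\ i\ne j:\ m_u(x_i,x_j)\le\tfrac14\}.$$
Given $x_j$, the count $Z_{uj}$ is binomial with parameters $n-1$ and $q_{uj}$. So
$$\mathbb E\big[e^{-Z_{uj}}\mid x_j\big]=\big(1-(1-e^{-1})q_{uj}\big)^{n-1}\le e^{-(n-1)q_{uj}/2}.$$
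Hence $\sum_{u,j}\exp\big((n-1)q_{uj}/2-Z_{uj}\big)$ has mean at most $nN_n$. By Markov's inequality, with probability at least $1-\delta$,
$$q_{uj}\le\frac{2Z_{uj}+2\log(nN_n/\delta)}{n-1}\quad\text{for all }u\text{ and }j.\tag{8}$$

Assume (8). Given $g\in\mathcal H_n$, take $u$ in the net within $\frac18$ of $g$. Then $|m_g-m_u|\le\frac14$ on $S\times S$, so
$$m_g\le0\ \Longrightarrow\ m_u\le\tfrac14\ \Longrightarrow\ m_g\le\tfrac12 .$$
By the first implication, the $j$th probability in (7) is at most $q_{uj}$. By the second, each training pair with $m_u\le\frac14$ either is wrong or has hinge loss at least $\frac12$ under $g$. The fraction of training pairs with $m_u\le\frac14$ is therefore
$$\frac1{n(n-1)}\sum_{j=1}^nZ_{uj}\le\varepsilon_n+2\ell_n(g).$$
Averaging (8) over $j$ and substituting into (7) gives (4). ∎

### D. The Intermediate Statements of [1]

The proof of Theorem 5 is now complete. For comparison, we record what the same arguments say about the risk $\mathcal R(g)=\iint L(m_g)\,dP\,dP$ studied in [1]. As in that analysis, we take the preferences here to be error-free.

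*Risk convergence.* Taking expectations in (6) gives $\mathcal R(h)\le4/M$, so $\inf_H\mathcal R=0$. Since $\ell_n(g_n)\le1$, the proof of Theorem 4 yields $\mathbb E\,\ell_n(g_n)\to\inf_H\mathcal R$ whenever $\lambda_n\to0$. This is the statement of [1, Thm. 4].

Under the assumption on $\lambda_n$ in [1], we also have $\mathcal R(g_n)\to0$ almost surely. Take a minimal $\gamma$-net of $\mathcal H_n$ with $\gamma\le\frac18$. On it, $L(m_u)\le B:=2+2\lambda_n^{-1/2}$. Because $e^{-z}\le1-z/2$ on $[0,1]$, the argument for (8) applies to independent $[0,1]$-valued variables. Apply it to $L(m_u(x_i,x_j))/B$, $i\neq j$, given $x_j$, and then to $\int L(m_u(x,x_j))\,dP(x)/B$, $j\le n$. Almost surely, for all large $n$ and all $u$ in the net,
$$\mathcal R(u)\le4\ell_n(u)+\frac{6B\log\big(2n^3N(\mathcal H_n,\gamma)\big)}{n-1}.$$
The last term tends to zero, by (3) and $n\lambda_n\to\infty$. Replacing $u$ by $g_n$ changes each loss by at most $2\gamma$. So $\limsup_n\mathcal R(g_n)\le10\gamma$, and $\gamma$ is arbitrary.

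*No minimizer exists.* For each $g\in H$, the event $|g(x_1)-g(x_2)|\le\frac12$ has positive probability. Hence $\mathcal R(g)>0=\inf_H\mathcal R$. For the hinge loss, the minimizer assumed in [1, Thm. 5] therefore does not exist.
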